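\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Str}{\mathcal{S}_{\mathrm{tr}}}
\newcommand{\Scal}{\mathcal{S}_{\mathrm{cal}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\len}{\operatorname{len}}
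\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cov}{\textnormal{\texttt{AvgCov}}}
\newcommand{\Len}{\textnormal{\texttt{AvgLength}}}
\newcommand{\eps}{\varepsilon}

\title{Conformalized matrix completion with nearly optimal length,\\ for every matrix and in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction gives intervals for the missing entries of an arbitrary matrix with guaranteed average coverage, but it does not say how long those intervals are. We show that length can also be guaranteed with no assumption on the matrix. Take any family of prediction sets described by polynomial inequalities in latent row and column vectors of fixed dimension. Examples include heteroscedastic bands around low-rank matrices, distance matrices and fixed neural networks. We give a polynomial-time conformal method that has finite-sample coverage $1-\alpha$ and needs a nearly linear number of entries. Up to a superpolynomially small additive term, its average length is at most $1+\eps$ times that of the best member of the family with coverage $1-\alpha+\eps$, chosen after seeing the whole matrix. No incoherence condition, noise model or bound on the fraction of outliers is required. The cost is polynomial in the degree of the inequalities, so the result extends to analytic models. Under standard cryptographic assumptions, the cost cannot be polynomial in the latent dimension, and the result cannot be extended to Lipschitz models.
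\end{abstract}

\section{Introduction}

An interval for a missing entry of a matrix is useful only if it is both valid and short. Model-based inference achieves both when the matrix is a low-rank incoherent signal plus Gaussian noise \citep{chen19}. \citet{gui23} asked whether both can be achieved without model assumptions. They treat the matrix as fixed and the observed locations as random. Building on conformal prediction \citep{vovk05,tib19}, they prove that their method, conformalized matrix completion (\texttt{cmc}), is valid for every matrix. Length is studied only in their experiments.

The obstacle to an assumption-free length guarantee is computational. Suppose that some rank-$r$ matrix is within $w$ of the data on $90\%$ of the entries. A nearly linear number of entries contains enough information to predict about as well, by the counting argument of \citet{saj04}. Using that information means optimizing a discontinuous loss over a nonconvex set. The remaining entries may be adversarial, the factors may be coherent and ill-conditioned, and $w$ may be many orders of magnitude smaller than the entries. For nonlinear latent models, the usual convex relaxation of rank is not available either. We study the following question:
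\begin{center}
\emph{can an efficient method, given a sparse sample of an arbitrary matrix, return valid intervals that are as short as those of the best latent variable model in hindsight?}
\end{center}

\subsection{Length guarantees and matrix completion without a correct model}

Conformal methods have been developed for exchangeable arrays \citep{shao23,lunde26} and for groups of entries \citep{liang24}, with validity as the main concern. Our benchmark is a matrix version of the restricted volume optimality of \citet{gao25}, who compete with unions of intervals for i.i.d.\ data.

Efficient robust completion algorithms typically require incoherence and a small fraction of outliers in each row and column \citep{cher17}. Max-norm and related methods need no correct model \citep{ss05,fs11,hks12}. Their additive error, however, is proportional to the range of the entries and decays polynomially in the number of observations per row, so $B$ bits of accuracy cost $2^{\Omega(B)}$ observations per row. The same is true of spectral estimators for nonlinear latent models \citep{chat15}. Algebraic models for the columns of a matrix were proposed by \citet{ongie17}.

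Two results are closest to ours. \citet{kelner23} complete $99\%$ of the rows and columns of any low-rank matrix from an almost linear number of entries, without incoherence. Their error is governed by the Frobenius norm of the noise, which one outlier can make arbitrarily large. \citet{ca24} give an approximation scheme for finding the rank-$r$ matrix that agrees exactly with the most entries of a fully observed matrix. From the first paper we take the idea of reducing the error geometrically while giving up a few entries in each round. From the second we take the use of complete bipartite subgraphs to replace real unknowns by finitely many options.

\subsection{Main contributions}
\begin{enumerate}[leftmargin=*,topsep=0pt]
\item We answer the question for every semialgebraic model of fixed latent dimension (Theorem~\ref{thm:main}). The number of observations per row is polynomial in the number of bits of accuracy and in the complexity of the model. To our knowledge, this length guarantee is new even for constant-width bands around matrices of fixed rank.
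\item The main tool is a list decoding algorithm (Theorem~\ref{thm:list}). It keeps a short list of possible values for every entry and gains one bit of accuracy per round. The model may fit only a small fraction of the entries, and may fit them only approximately.
\item We give conditional lower bounds showing that both the fixed latent dimension and the restriction on the form of the model are needed (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Problem setup}

We use the setting of \citet{gui23}. The matrix $\bM\in\RR^{d_1\times d_2}$ is deterministic and arbitrary. Entry $(i,j)$ is observed with a known probability $p_{ij}>0$, independently of the others, and $\cS$ is the set of observed locations. For prediction sets $\widehat C(i,j)\subseteq\RR$, let
\[
\Cov(\widehat C)=\frac1{|\cS^c|}\sum_{(i,j)\in\cS^c}\ind\{M_{ij}\in\widehat C(i,j)\},\qquad
\Len(\widehat C)=\frac1{|\cS^c|}\sum_{(i,j)\in\cS^c}\len(\widehat C(i,j)),
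\]
where $\len$ is Lebesgue measure. If $\cS^c$ is empty, these are defined as $1$ and $0$. A typical missing location is described by the probability distribution
\[
\mu_{ij}=\frac{1-p_{ij}}{n_{\rm mis}},\qquad n_{\rm mis}=\sum_{i,j}(1-p_{ij}).
\]

A set has \emph{complexity} $D\ge2$ if it is defined by a Boolean formula in at most $D$ equations and inequalities between integer polynomials of degree at most $D$. A \emph{model} of latent dimension $k$ is such a set $\Gamma\subseteq\RR^k\times\RR^k\times\RR$. Any latent vectors $u_1,\dots,u_{d_1},v_1,\dots,v_{d_2}\in\RR^k$ give the prediction sets
\[
\Gamma_{ij}=\Gamma(u_i,v_j),\qquad\text{where }\Gamma(u,v)=\{y:(u,v,y)\in\Gamma\}.
\]
Let $c$ be a bound on the number of connected components of every $\Gamma(u,v)$. We may always take $c\le D^2+1$, and $c=1$ for a model of intervals. The benchmark is
\[
\OPT_\Gamma(\beta)=\inf\Big\{\EE_\mu\len(\Gamma_{ij})\ :\ \mu\{(i,j):M_{ij}\notin\Gamma_{ij}\}\le\beta\Big\},
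\]
where the infimum is over all latent vectors and $\inf\varnothing=\infty$. The model only specifies the competitors. We never assume that it describes $\bM$.

\textbf{Notation.} We write $d=d_1+d_2$ and $\|\bM\|_\infty=\max_{i,j}|M_{ij}|$. The symbol $\EE_\mu$ denotes an average over $(i,j)\sim\mu$. The max-norm $\|X\|_{\max}$ is the minimum of $\max_i\|U_{i,\cdot}\|_2\max_j\|V_{j,\cdot}\|_2$ over factorizations $X=UV^\top$. A \emph{cell} of mesh $h$ is an interval $[zh,(z+1)h)$ with $z\in\mathbb Z$. Running times refer to rational inputs, and a draw from an explicitly given distribution counts as one step.

\section{Conformalized matrix completion with short intervals}

Fix $0<\eps<\alpha<1$ and a number of bits $B\ge1$. Set
\begin{equation}\label{eq:par}
\eta=\frac\eps8,\qquad T=B+2,\qquad \lambda=\frac{\eta}{12(T+1)},\qquad \ell=\frac{12c}{\lambda^2},\qquad \delta=\frac{2^{-B}\eta}{20T},\qquad m=2k+1.
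\end{equation}
Four further parameters $Q,H,N,n_0$ are given in \eqref{eq:QH} and \eqref{eq:Nn}. A \emph{batch} consists of $n_0$ i.i.d.\ locations from $\mu$ together with their values, and $\widehat\EE$ denotes the average over a batch. Section~\ref{sec:pfmain} explains how the training entries are converted into independent batches.

Algorithm~\ref{alg} has three stages. The first builds, for every entry and every level $t$, a nonempty \emph{list} $\Lambda^t_{ij}$ of at most $\ell$ cells of mesh $h_t$, where $h_{t+1}=h_t/2$. The second uses these lists to find short sets $J_{ij}$. The third is the calibration step of \texttt{cmc}. The ingredients are defined in Section~\ref{sec:ingr}.

\begin{algorithm}[ht]
\caption{Conformalized matrix completion with short intervals}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $\alpha,\eps,B$; the model $\Gamma$ and the bound $c$; the probabilities $p_{ij}$; the entries $\bM_\cS$.
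\State Split $\cS$ into $\Str$ and $\Scal$ by fair coin flips, and convert $\Str$ into batches.
\State Let $s$ be the largest $|M_{ij}|$ in the first batch. If $s=0$, go to step 6. Otherwise put $h_t=2^{1-t}s/\eta$ and $\Lambda^0_{ij}=\{[-h_0,0),[0,h_0)\}$.
\State For $t=0,\dots,T-1$: draw a dictionary of mesh $h_{t+1}$ from $\Lambda^t$, and solve \eqref{eq:P1} on a new batch to obtain $\widehat g$. Let $\Lambda^{t+1}_{ij}$ consist of the cells that meet $[-s,s]$ and on which $\widehat g_{ij}\ge\lambda/2$. If there are none, or more than $\ell$, use $\{[0,h_{t+1})\}$ instead.
\State For each $b$ in $\cB=\{2s(1+\eta)^{-z}:z=0,1,\dots\}\cap[2^{1-T}s,2s]$: let $t\le T$ be the largest level with $h_t\ge b/\eta$. Draw a dictionary of mesh $\eta b/c$ from $\Lambda^t$, and solve \eqref{eq:P2} on a new batch. Accept $b$ if the value found is at least $1-\alpha+5\eta$.
\State Let $\widehat b$ be the smallest accepted $b$, and round its solution to sets $J_{ij}$ by \eqref{eq:round}. If none was accepted, put $\widehat b=2s$ and $J_{ij}=[-s,s]$.
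\State Put $o_{ij}=(1-p_{ij})/p_{ij}$. Let $\widehat q$ be the $(1-\alpha)$-quantile of the distribution with mass proportional to $o_{ij}$ at $\dist(M_{ij},J_{ij})$ for each $(i,j)\in\Scal$, and to $\max_{\cS^c}o_{ij}$ at $+\infty$.
\State \textbf{Output}: $\widehat C(i,j)=\{y:\dist(y,J_{ij})\le\widehat q\}$ for $(i,j)\in\cS^c$.
\end{algorithmic}
\end{algorithm}

\subsection{Local rules and short lists}\label{sec:ingr}

\subsubsection{Intuition: the rank-one case}

If $L_{ij}=u_iv_j$, then $L_{ij}=L_{ij'}L_{i'j}/L_{i'j'}$. This formula is stable when $|u_i|\le|u_{i'}|$ and $|v_j|\le|v_{j'}|$, which for random indices happens with probability at least $1/4$. We cannot apply it to a sparse sample, because the three entries on the right are rarely all observed. We can apply it to the lists, which exist for every entry.

So pick $i'$ and $j'$ at random, and guess row $i'$ and column $j'$ from their lists. The formula produces a candidate matrix. After enough repetitions, most entries that $L$ explains have a candidate within $O(h_t)$ of the truth.

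The candidates are more numerous and less accurate than the lists. Their advantage is that each one differs from $L$ by a matrix of rank at most two. Hence the set of entries at which a given shift of a candidate is within $h_{t+1}$ of $L$ is close to a union of few rectangles. Such sets can be learned from a sparse sample by a max-norm program. Learning them gives short lists again, now at half the mesh.

\subsubsection{Local rules for a general model}

The first step is to find a replacement for the rank-one formula. Write $\partial\Gamma(u,v)$ for the boundary of $\Gamma(u,v)$ in $\RR$, which is a finite set. Let
\[
\cV=\big\{Y\in\RR^{m\times m}:\ \text{there are }u_1,\dots,u_m,v_1,\dots,v_m\text{ with }Y_{ab}\in\partial\Gamma(u_a,v_b)\text{ for all }a,b\big\}.
\]
A \emph{rule} is a pair $(e,\psi)$ consisting of a position $e\in[m]^2$ and a function $\psi:\RR^{m^2-1}\to\RR$. It predicts the entry $X_e$ of an array $X$ from the other entries $X_{-e}$.

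\begin{lemma}\label{lem:rule}
There are a nonempty set $\cR$ of rules and a number $A\ge1$ with the following property. If $\sigma>0$ and $\|X-Y\|_\infty\le\sigma$ for some $Y\in\cV$, then some $(e,\psi)\in\cR$ satisfies
\[
|\psi(X_{-e})-X_e|\le A\sigma .
\]
The numbers $|\cR|$ and $A$, and the complexity of the graph of each $\psi$, are at most $D^{O_k(1)}$. For fixed $k$, the rules can be computed in polynomial time.
\end{lemma}

The lemma holds at every scale and near every point of $\cV$, including singular points. This is why no incoherence or conditioning assumption is needed.

To draw a \emph{candidate} from the lists $\Lambda^t$, make the following choices independently and uniformly at random. Choose a rule $(e,\psi)\in\cR$, and write $e=(a_0,b_0)$. Choose rows $i_a$ for $a\neq a_0$ and columns $j_b$ for $b\ne b_0$. For each entry, choose a cell of $\Lambda^t_{ij}$ and let $X_{ij}$ be its left endpoint. The candidate is the $d_1\times d_2$ matrix with entries
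\begin{equation}\label{eq:cand}
Y_{ij}=\psi\big((X_{i_aj_b})_{(a,b)\ne e}\big),\qquad\text{where } i_{a_0}=i,\ j_{b_0}=j .
\end{equation}

For the analysis, condition on $s>0$, and fix latent vectors and a width $w>0$. These may depend on $\bM$ and $s$, and the algorithm does not know them. Define
\[
\Gamma^w_{ij}=\{y\in\Gamma_{ij}:\ \text{there are }y',y''\notin\Gamma_{ij}\text{ with }y'<y<y''\le y'+w\}.
\]
This is a union of components of $\Gamma_{ij}$, each of length at most $w$. It equals $\Gamma_{ij}$ when $\len(\Gamma_{ij})<w$. The entries that we want to track, and those that are tracked at level $t$, are
\[
\cG=\{(i,j):M_{ij}\in\Gamma^w_{ij},\ |M_{ij}|\le s\},\qquad
\cK_t=\{(i,j)\in\cG:M_{ij}\text{ lies in a cell of }\Lambda^t_{ij}\}.
\]

\begin{lemma}\label{lem:cand}
Suppose $w\le h_t$. Given $\Lambda^t$, draw $Q$ independent candidates. With probability at least $1-\delta$, the entries of $\cK_t$ at which no candidate is within $3Ah_t$ of $M_{ij}$ have $\mu$-mass at most $2\lambda$.
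\end{lemma}

\subsubsection{Choosing among the candidates}

A \emph{dictionary} of mesh $h$ consists of the $K=Q(2H+1)$ matrices $Y^1,\dots,Y^K$ obtained by drawing $Q$ candidates and adding each constant $\nu h$, for integers $|\nu|\le H$. A cell of mesh $h$ is \emph{named} at $(i,j)$ if it contains some $Y^a_{ij}$. Every mesh used with $\Lambda^t$ in Algorithm~\ref{alg} is at least $\eta^2h_t/(2c)$. The value of $H$ in \eqref{eq:QH} therefore ensures that the cell of $M_{ij}$ is named whenever a candidate is within $3Ah_t$ of $M_{ij}$.

Consider the convex set
\[
\cC=\big\{g=(g^1,\dots,g^K):\ g^a\in[0,1]^{d_1\times d_2},\ \|g^a\|_{\max}\le N\text{ for all }a\big\}.
\]
Each $g\in\cC$ defines step functions $g_{ij}:\RR\to[0,1]$. On a named cell, $g_{ij}$ equals $g^a_{ij}$, where $a$ is the first index with $Y^a_{ij}$ in that cell. On all other cells it is zero. The map $g\mapsto g_{ij}$ is linear.

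\begin{lemma}\label{lem:select}
Fix a dictionary of mesh $h$.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=0pt]
\item There are a $\{0,1\}$-valued $g^*\in\cC$ and a set $\cE$ with $\mu(\cE)\le\lambda/K$ such that the following holds for $(i,j)\notin\cE$. We have $g^*_{ij}=1$ on every named cell that meets $\Gamma^w_{ij}$, and every cell on which $g^*_{ij}=1$ is contained in $[y-2h,y+2h]$ for some $y\in\Gamma^w_{ij}$.
\item Let $\chi:[0,1]\to[0,1]$ be $1$-Lipschitz. With probability at least $1-\delta$ over a new batch,
\[
\sup_{g\in\cC}\big|\widehat\EE\,\chi(g_{ij}(M_{ij}))-\EE_\mu\,\chi(g_{ij}(M_{ij}))\big|\le\lambda^2 .
\]
\end{enumerate}
\end{lemma}

The lists are refined by the program
\begin{equation}\label{eq:P1}
\max_{g\in\cC}\ \widehat\EE\min\{g_{ij}(M_{ij}),\lambda\}\qquad\text{subject to}\quad \EE_\mu\int g_{ij}\le 6ch .
\end{equation}
The truncation at $\lambda$ makes the solution keep every good explanation of the data. This matters because the best explanation at a coarse scale may be useless at a finer one.

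The final sets come from the program
\begin{equation}\label{eq:P2}
\max_{g\in\cC,\ f}\ \widehat\EE\, g_{ij}(M_{ij})-\EE_\mu\sup_y\big(g_{ij}(y)-f_{ij}(y)\big)_+\qquad\text{subject to}\quad\EE_\mu\int f_{ij}\le(1+4\eta)b .
\end{equation}
Here each $f_{ij}:\RR\to[0,1]$ is constant on cells, has total variation at most $2c$, and vanishes on cells at distance more than $2b/\eta$ from all cells named at $(i,j)$. Both programs are semidefinite programs. By solving one we mean finding a feasible point whose value is within $\lambda^2$ of the maximum.

To round $f_{ij}$, let $f^\uparrow_{ij}(y)$ and $f^\downarrow_{ij}(y)$ be the total sizes of its upward and downward jumps on $(-\infty,y]$. Draw independent $\tau_{ij}\sim{\rm Unif}[0,1)$ and put
\begin{equation}\label{eq:round}
J_{ij}=\bigcup_{z=0}^{c-1}\big\{y: f^\downarrow_{ij}(y)\le\tau_{ij}+z<f^\uparrow_{ij}(y)\big\}.
\end{equation}
This is a form of systematic sampling \citep{madow49}. The functions $f^\uparrow_{ij}$ and $f^\downarrow_{ij}$ are nondecreasing, take values in $[0,c]$, and differ by $f_{ij}\le1$. Hence $J_{ij}$ is a union of at most $c$ intervals, and $\PP\{y\in J_{ij}\}=f_{ij}(y)$. An empty $J_{ij}$ is replaced by $\{0\}$.

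\subsection{Theoretical guarantee}

The first theorem says that, for any fit of the model, the lists track most of the entries it explains, down to the width of its prediction sets.

\begin{theorem}\label{thm:list}
Fix latent vectors, $w>0$ and $t\le T$ with $w\le h_t$. With probability at least $1-2t\delta$, we have $\mu(\cG\setminus\cK_t)\le12t\lambda$.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $k$ there is a constant $C_k$ such that the following holds. Let $\Gamma$ be a model of latent dimension $k$ and complexity $D$, and suppose that
\begin{equation}\label{eq:cond}
\min_{i,j}p_{ij}\ \ge\ \frac{(DB/\eps)^{C_k}}{\min\{d_1,d_2\}},\qquad n_{\rm mis}\ge\eps d_1d_2 .
\end{equation}
For every $\bM\in\RR^{d_1\times d_2}$, Algorithm~\ref{alg} returns unions of at most $c$ intervals such that
\begin{equation}\label{eq:valid}
\EE\big[\Cov(\widehat C)\big]\ge1-\alpha,
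\end{equation}
and, with probability at least $1-2^{-B}$,
\begin{equation}\label{eq:short}
\Len(\widehat C)\le(1+\eps)\,\OPT_\Gamma(\alpha-\eps)+2^{-B}\|\bM\|_\infty .
\end{equation}
For fixed $k$, the running time is polynomial in $d$, $D$, $B$, $1/\eps$ and the length of the input.
\end{theorem}

For example, fix $\Gamma$ and take $B=\lceil\log^2d\rceil$ and $\eps=1/B$. Under uniform sampling, $d\,\mathrm{polylog}(d)$ entries then suffice. The length ratio tends to one, and the additive term is $d^{-\omega(1)}\|\bM\|_\infty$.

This sample size is optimal up to the polylogarithmic factor. If $d_1\ge d_2$ and only $o(d_1)$ entries are sampled, most rows contain no observation. No valid method can then give short intervals for a matrix whose rows are independent random constants, although that matrix has rank one.

\subsection{Examples of models}

\subsubsection{Low-rank bands}
Take $k=r+1$ and
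\[
\Gamma=\Big\{(u,v,y):\ \Big(y-\sum\nolimits_{l\le r}u_lv_l\Big)^2\le u_{r+1}+v_{r+1}\Big\},
\]
so that $D=4$ and $c=1$. This family contains the plug-in intervals of \citet{chen19} and the \texttt{cmc-als} intervals of \citet{gui23} for every fitted rank up to $r$. Algorithm~\ref{alg} thus competes with these intervals even when their parameters are chosen optimally on the complete matrix.

As a special case, let $\bM$ be a matrix of rank at most $r-1$ plus i.i.d.\ noise. Let $I$ be any interval that contains the noise with probability at least $1-\alpha+2\eps$. Under \eqref{eq:cond}, Hoeffding's inequality gives $\OPT_\Gamma(\alpha-\eps)\le\len(I)$ with probability at least $1-\exp(-2\eps^3d_1d_2)$. So we nearly match an oracle that knows both the signal and the noise law, with no condition on coherence, singular values or tails.

\subsubsection{Nonlinear models and outliers}
The center of the band can be a distance $\|u-v\|_2$, a max-plus product $\max_l(u_l+v_l)$, or a ReLU network of fixed architecture. Unknown network weights are handled by appending them to $u$. The width can be a function of the same kind, and unions of bands are allowed. Since $\alpha$ may be close to one, the theorem is informative even when the model explains only $1\%$ of the entries and the rest are adversarial.

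\subsubsection{Analytic models}
Let $F$ and $G\ge0$ be real analytic near $[-1,1]^{2k}$, and consider the bands $F(u,v)\pm G(u,v)$ with $u,v\in[-1,1]^k$. Logistic links and Gaussian kernels are examples. There are rational polynomials $\widetilde F,\widetilde G$ of degree $O(B)$ that are within $2^{-B}$ of $F,G$ on the cube \citep[see][]{tref17}. The band $\widetilde F\pm(\widetilde G+2^{1-B})$ contains the original one, is at most $6\cdot2^{-B}$ longer, and has complexity $D=O(B)$. Running Algorithm~\ref{alg} with it gives \eqref{eq:valid} and \eqref{eq:short} for the analytic family, with additive term $2^{-B}(\|\bM\|_\infty+12)$. The sample size is still $d\,(B/\eps)^{O(1)}$.

\section{Computational limits}

We now show that two natural strengthenings of Theorem~\ref{thm:main} fail under standard assumptions, even when half of the matrix is observed. Fix $\alpha\in(0,1)$, and let $d_1=d_2$ and $p_{ij}\equiv1/2$.

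Call a method \emph{efficient} for a sequence of models $\Gamma_r$ if there is a constant $C$, independent of $r$, with the following property. Whenever $d_1\ge(rB/\eps)^C$, the method runs in time polynomial in $d_1$ and the length of the data, returns intervals, and satisfies \eqref{eq:valid} for every $\bM$. It also satisfies \eqref{eq:short} with probability at least $1-2^{-B}$, where we allow the larger additive term $2^{-B}(1+\|\bM\|_\infty)$.

We use the learning with errors (LWE) assumption in its form with several short secrets \citep{regev09,acps09}. Let $d_1$ and a prime $q\ge r^3$ be polynomially bounded in $r$. Draw $a_j$ uniformly from $\{0,\dots,q-1\}^r$. Draw the errors $e_{ij}$ and the coordinates of $x_i\in\mathbb Z^r$ from a discrete Gaussian of width $2\sqrt r$, truncated to $[-r,r]$, with all draws independent. The assumption is that no polynomial-time test distinguishes the matrix $(\langle x_i,a_j\rangle+e_{ij}\bmod q)$ from a uniform one with inverse-polynomial advantage.

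\begin{theorem}\label{thm:hard}
(a) Under the LWE assumption, no method is efficient for the low-rank bands $\Gamma_r=\{(u,v,y):u,v\in\RR^{r+1},\ |y-\langle u,v\rangle|\le r\}$.

(b) If one-way functions exist, there are $1$-Lipschitz functions $F_r:[0,1]^2\to\RR$, computable in polynomial time, such that no method is efficient for $\Gamma_r=\{(u,v,y):y=F_r(u,v)\}$.
\end{theorem}

\section{Discussion}

\citet{gui23} showed that valid intervals for missing entries require no assumption on the matrix. Theorem~\ref{thm:main} shows that nearly optimal length, relative to any semialgebraic or analytic model of fixed latent dimension, requires none either. The result is theoretical. The exponent $C_k$ is large, and we have not implemented the algorithm. The returned sets compete with the model but need not belong to it.

Several questions remain open. We assumed known sampling probabilities. With estimated probabilities, the coverage bound of \citet{gui23} still applies to the calibration step, but we have not proved a length bound. Our sample size also grows polynomially with $B$, because each round gives up a few entries. We do not know whether a polynomial-time method can reach arbitrary precision from $O(d)$ entries for fixed $\Gamma$ and $\eps$.

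\appendix
\section{Proofs}

Sections~\ref{sec:pfrule}--\ref{sec:pfselect} prove the three lemmas, and Sections~\ref{sec:pflist}--\ref{sec:pfhard} prove the three theorems. We assume \eqref{eq:cond} in all but the last of these. In particular,
\begin{equation}\label{eq:dens}
\mu_{ij}\le\frac1{\eps d_1d_2}.
\end{equation}

We use the following standard facts \citep[Chapters 5, 7, 13 and 14]{bpr06}. In each, the total number of free and quantified variables is bounded in terms of $k$, and the constants in $O(1)$ depend on $k$.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A first-order formula over $\RR$ with at most $D$ polynomial conditions of degree at most $D$ defines a set of complexity $D^{O(1)}$. A quantifier-free description can be computed in polynomial time.
\item Any $n$ real polynomials of degree at most $D$ realize at most $(nD)^{O(1)}$ sign vectors. For integer polynomials, these can be listed in polynomial time.
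\item A semialgebraic set that projects to $\RR^a$ with finite fibers has dimension at most $a$. Projections do not increase dimension.
\item A set $Z\subseteq\RR^a\times\RR$ of complexity $D$ with finite fibers over $\RR^a$ is covered by the graphs of $D^{O(1)}$ functions $\RR^a\to\RR$. These graphs have complexity $D^{O(1)}$ and can be computed in polynomial time.
\end{enumerate}
For (F4), split $Z$ according to the signs of its defining polynomials and of all their derivatives in the last variable. By Thom's lemma each piece has connected fibers, so it is the graph of a partial function. Extend these functions by zero, and use (F1) and (F2).

With $\cR$ and $A$ from Lemma~\ref{lem:rule}, the remaining parameters are
\begin{equation}\label{eq:QH}
\rho=\frac1{|\cR|}\Big(\frac{\eps\lambda}{\ell}\Big)^{m^2},\qquad Q=\Big\lceil\frac1\rho\log\frac1{\lambda\delta}\Big\rceil,\qquad H=\Big\lceil\frac{6Ac}{\eta^2}\Big\rceil+1,
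\end{equation}
\begin{equation}\label{eq:Nn}
\xi=\frac{\eps\lambda}{K^2},\qquad N=\Big\lceil\Big(\frac{6\kappa D}{\xi}\Big)^{2\kappa}\Big\rceil,\qquad n_0=\Big\lceil\frac{144K^2N^2d+2\log(2/\delta)}{\lambda^4}\Big\rceil,
\end{equation}
where $\kappa=\kappa(k)\ge1$ is fixed in Section~\ref{sec:pfselect}. Each parameter is defined in terms of earlier ones, and none changes from round to round. Hence $Q,H,K,N$ and $n_0/d$ are all at most $(DB/\eps)^{O(1)}$.

\subsection{Proof of Lemma~\ref{lem:rule}}\label{sec:pfrule}

Completing one entry from a polynomial identity is familiar for low-rank matrices \citep{gtz97,ktt15}. To obtain stability, we also use the derivatives of the identity, as in the classical estimates of the distance to a zero set \citep[Section 11.1]{hor83}.

\paragraph{A polynomial identity.} The set of tuples $(u_1,\dots,u_m,v_1,\dots,v_m,Y)$ in the definition of $\cV$ has finite fibers over $\RR^{2km}$. By (F3), $\dim\cV\le2km<m^2$, so $\cV$ has empty interior. By (F1), $\cV$ has complexity $D^{O(1)}$. Let $\Phi$ be the product of the nonzero polynomials in its description. Membership in $\cV$ is locally constant wherever $\Phi\ne0$. Therefore $\Phi$ vanishes on $\cV$. It is a nonzero polynomial of degree at most $D_1=D^{O(1)}$, where we take $D_1\ge1$.

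\paragraph{The rules.} For each position $e$ and each nonzero partial derivative $\Theta=\partial^\gamma\Phi$, including $\Phi$ itself, define a set $Z_{e,\Theta}$ as follows. It consists of the pairs $(x,y)$ such that $\Theta$, viewed as a polynomial in coordinate $e$ with the other coordinates set to $x$, is nonzero and has a complex root with real part $y$. This set has finite fibers, and it has complexity $D^{O(1)}$ by (F1). Cover it by graphs of functions $\psi$ using (F4), and put each pair $(e,\psi)$ in $\cR$. Add one rule with $\psi\equiv0$, so that $\cR$ is nonempty. There are at most $(D_1+1)^{m^2}$ nonzero derivatives, so $|\cR|=D^{O(1)}$. Set $A=2m^2D_1$.

\paragraph{Stability.} Let $X$, $Y$ and $\sigma$ be as in the lemma. We claim that some derivative $\Theta=\partial^\gamma\Phi$ and some position $e$ satisfy
\begin{equation}\label{eq:ratio}
|\Theta(X)|<2m^2\sigma\,|\partial_e\Theta(X)| .
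\end{equation}
If not, induction gives $|\partial^\gamma\Phi(X)|\le(2m^2\sigma)^{-|\gamma|}|\Phi(X)|$ for all $\gamma$. Since $\Phi$ is a nonzero polynomial, this forces $\Phi(X)\neq0$. Taylor's formula then gives
\[
|\Phi(Y)-\Phi(X)|\le\sum_{\gamma\ne0}\frac{|\partial^\gamma\Phi(X)|\,\sigma^{|\gamma|}}{\gamma!}\le\big(\exp(1/2)-1\big)|\Phi(X)|<|\Phi(X)|,
\]
which contradicts $\Phi(Y)=0$.

Let $\theta$ be the univariate polynomial obtained from $\Theta$ by fixing the coordinates $X_{-e}$. By \eqref{eq:ratio}, $\theta'(X_e)\ne0$, so $\theta$ is nonzero. Either $\theta(X_e)=0$, or its complex roots $\zeta$, counted with multiplicity, satisfy
\[
\Big|\sum_\zeta\frac1{X_e-\zeta}\Big|=\Big|\frac{\theta'(X_e)}{\theta(X_e)}\Big|>\frac1{2m^2\sigma}.
\]
There are at most $D_1$ roots, so in both cases some root is within $A\sigma$ of $X_e$. The same is true of its real part, which equals $\psi(X_{-e})$ for one of the rules. \qed

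\subsection{Proof of Lemma~\ref{lem:cand}}

Let $\rho_{ij}$ be the probability that one candidate is within $3Ah_t$ of $M_{ij}$, and let $\cU=\{(i,j)\in\cK_t:\rho_{ij}<\rho\}$. We first show that $|\cU|<\eps\lambda d_1d_2$.

Suppose not. Draw rows $i_1,\dots,i_m$ and columns $j_1,\dots,j_m$ independently and uniformly. Two applications of Jensen's inequality give
\[
\PP\{(i_a,j_b)\in\cU\text{ for all }a,b\}\ge\PP\{(i_1,j_b)\in\cU\text{ for all }b\}^m\ge(\eps\lambda)^{m^2}.
\]
Independently draw the matrix $X$ and a rule, as in the definition of a candidate. Given the event above, with probability at least $\ell^{-m^2}$ the cell chosen at each $(i_a,j_b)$ contains $M_{i_aj_b}$. This bound also holds when indices repeat.

In that case the array $(X_{i_aj_b})_{a,b}$ is within $h_t+w\le2h_t$ of $\cV$, because each $M_{i_aj_b}$ is within $w$ of a point of $\partial\Gamma(u_{i_a},v_{j_b})$. With probability at least $1/|\cR|$, the rule drawn is one that Lemma~\ref{lem:rule} provides for this array. Write $(a_0,b_0)$ for its position. Its prediction is then within $2Ah_t+h_t\le3Ah_t$ of $M_{i_{a_0}j_{b_0}}$.

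Thus, with probability at least $\rho$, the location $(i_{a_0},j_{b_0})$ is in $\cU$ and the candidate built from the rule, $X$ and the other indices is accurate there. This location is uniform and independent of that candidate. Hence
\[
\rho\le\frac1{d_1d_2}\sum_{(i,j)\in\cU}\rho_{ij}<\rho,
\]
a contradiction. By \eqref{eq:dens}, it follows that $\mu(\cU)\le\lambda$.

Each entry of $\cK_t\setminus\cU$ is missed by all $Q$ candidates with probability at most $\exp(-\rho Q)\le\lambda\delta$. By Markov's inequality, the missed entries of $\cK_t\setminus\cU$ have mass at most $\lambda$ with probability at least $1-\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}\label{sec:pfselect}

\paragraph{Part (a).} Binary matrices with few row patterns are close to matrices with few distinct rows \citep{afn07,ls10}. We use the packing argument of \citet{dud78} to keep the dependence on $D$ polynomial.

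For each $a\in[K]$, define
\[
W^a_{ij}=\ind\{\text{there is }y\in\Gamma^w_{ij}\text{ with }|y-Y^a_{ij}|\le h\}.
\]
By \eqref{eq:cand}, the index $i$ enters this condition only through the $k+m-1$ numbers $u_i$ and $(X_{ij_b})_{b\ne b_0}$. The condition is first-order in these and in $O(1)$ further numbers, which depend only on $j$ or are constant. By (F1) and (F2), there is $\kappa=\kappa(k)$ such that the rows of $W^a$ show at most $(nD)^\kappa$ patterns on any $n$ columns.

Take a maximal set of rows of $W^a$ that pairwise differ in more than a fraction $\xi$ of the columns, and let $N_0$ be its size. Suppose $N_0\ge3$. A sample of $\lceil2\xi^{-1}\log N_0\rceil$ uniform columns fails to separate some pair with probability at most $1/2$, by a union bound. Using $\log N_0\le2\kappa N_0^{1/(2\kappa)}$, we obtain
\[
N_0\le(3D\xi^{-1}\log N_0)^\kappa\le(6\kappa D/\xi)^\kappa N_0^{1/2}.
\]
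So $N_0\le N$, which also holds if $N_0<3$.

Replace each row of $W^a$ by a nearest row from this set, and call the result $g^{*a}$. It is a sum of at most $N$ binary matrices of rank at most one, so $\|g^{*a}\|_{\max}\le N$. It differs from $W^a$ on at most a fraction $\xi$ of the entries. Let $\cE$ be the set of locations at which $g^{*a}\neq W^a$ for some $a$. By \eqref{eq:dens}, $\mu(\cE)\le K\xi/\eps=\lambda/K$.

If the cell containing $Y^a_{ij}$ meets $\Gamma^w_{ij}$, then $W^a_{ij}=1$. If $W^a_{ij}=1$, then this cell lies in $[y-2h,y+2h]$ for some $y\in\Gamma^w_{ij}$. This proves (a).

\paragraph{Part (b).} We follow \citet{ss05}. Write $g_{ij}(M_{ij})=\sum_aI^a_{ij}g^a_{ij}$, where $I^a_{ij}$ indicates that $a$ is the first index with $Y^a_{ij}$ in the cell of $M_{ij}$. The matrices $I^a$ do not depend on the batch.

By Grothendieck's inequality, the unit max-norm ball is contained in twice the convex hull of the rank-one sign matrices. There are at most $2^d$ of these. By the maximal inequality for finite classes, the Rademacher complexity of $\{(i,j)\mapsto g_{ij}(M_{ij}):g\in\cC\}$ is at most
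\[
2KN\sqrt{\frac{2d\log2}{n_0}}\le3KN\sqrt{\frac d{n_0}} .
\]
Apply symmetrization, the contraction principle and McDiarmid's inequality to each of the two one-sided suprema. With probability at least $1-\delta$, the supremum in (b) is at most
\[
6KN\sqrt{\frac d{n_0}}+\sqrt{\frac{\log(2/\delta)}{2n_0}}\le\lambda^2 . \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:list}}\label{sec:pflist}

Since $h_0>s$, we have $\cK_0=\cG$. It suffices to show that, whenever $w\le h_{t+1}$, we have $\mu(\cK_t\setminus\cK_{t+1})\le12\lambda$ with probability at least $1-2\delta$ given the earlier rounds. Put $h=h_{t+1}$. We work on the events of Lemma~\ref{lem:cand} and of Lemma~\ref{lem:select}(b) with $\chi(x)=\min\{x,\lambda\}$.

Take $g^*$ and $\cE$ from Lemma~\ref{lem:select}(a). Off $\cE$ we have $\int g^*_{ij}\le c(w+4h)\le5ch$. On $\cE$ we have $\int g^*_{ij}\le Kh$. Therefore $\EE_\mu\int g^*_{ij}\le6ch$, and $g^*$ is feasible for \eqref{eq:P1}. By convexity, so is $g'=(1-\lambda)\widehat g+\lambda g^*$. Near-optimality of $\widehat g$ and Lemma~\ref{lem:select}(b) give
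\begin{equation}\label{eq:gain}
\EE_\mu\big[\chi(g'_{ij}(M_{ij}))-\chi(\widehat g_{ij}(M_{ij}))\big]\le3\lambda^2 .
\end{equation}
The integrand is at least $-\lambda^2$ everywhere, because $\chi((1-\lambda)x)\ge(1-\lambda)\chi(x)\ge\chi(x)-\lambda^2$. It is at least $\lambda/2$ on the set
\[
\cA=\{(i,j):g^*_{ij}(M_{ij})=1,\ \widehat g_{ij}(M_{ij})<\lambda/2\}.
\]
Hence \eqref{eq:gain} gives $\mu(\cA)\le8\lambda$.

The constraint in \eqref{eq:P1} implies that the number of cells on which $\widehat g_{ij}\ge\lambda/2$ has $\mu$-average at most $12c/\lambda$. By Markov's inequality, it exceeds $\ell$ on a set of mass at most $\lambda$.

Now remove from $\cK_t$ this last set, the sets $\cE$ and $\cA$, and the entries for which the cell of $M_{ij}$ is not named. The total mass removed is at most $\lambda+\lambda+8\lambda+2\lambda=12\lambda$. At a remaining entry, the cell of $M_{ij}$ is named and meets $\Gamma^w_{ij}$, so $g^*_{ij}(M_{ij})=1$. Therefore $\widehat g_{ij}(M_{ij})\ge\lambda/2$. This cell also meets $[-s,s]$, so it belongs to $\Lambda^{t+1}_{ij}$. \qed

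\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

\paragraph{Step 1: forming the batches.} We have $|\cB|\le1+T/\eta$. So the algorithm needs at most $n=\lceil2+T+T/\eta\rceil\,n_0\le d\,(DB/\eps)^{O(1)}$ draws. If $C_k$ is large, \eqref{eq:cond} and \eqref{eq:dens} give $2n\mu_{ij}\le p_{ij}/2$.

Keep each training entry independently with probability $(1-\exp(-2n\mu_{ij}))/(p_{ij}/2)$. Give each kept entry a multiplicity drawn from the ${\rm Poisson}(2n\mu_{ij})$ law conditioned to be positive. Give all other entries multiplicity zero. The multiplicities are then independent ${\rm Poisson}(2n\mu_{ij})$ variables. Given its size, the resulting multiset in random order is an i.i.d.\ sample from $\mu$.

Its size is ${\rm Poisson}(2n)$, and so lies in $[n,4n]$ except with probability $2\exp(-n/4)\le\delta$. We divide its first $n$ elements into batches. If there are fewer than $n$, the algorithm sets $s=0$.

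\paragraph{Step 2: coverage.} This is the argument of \citet{gui23} with a different score. On the event $\cS^c\ne\varnothing$, let $(i_*,j_*)$ be uniform on $\cS^c$. Their Lemma 3.1 states that, given $\Str$ and the set $\Scal\cup\{(i_*,j_*)\}$, the test location equals each member $(i,j)$ of this set with probability proportional to $o_{ij}$.

Condition also on the independent random numbers used by the algorithm. All scores $\dist(M_{ij},J_{ij})$ are then fixed. With probability at least $1-\alpha$, the test score is at most the weighted $(1-\alpha)$-quantile of the scores in this set. Moving the test weight to $+\infty$ and increasing it to $\max_{\cS^c}o_{ij}$ can only raise that quantile. This proves \eqref{eq:valid}.

\paragraph{Step 3: the sets $J_{ij}$ are good under $\mu$.} Except with probability $(1-\lambda)^{n_0}\le\delta$, the first batch gives $\mu\{|M_{ij}|>s\}\le\lambda$. Assume this. Assume also the event of Lemma~\ref{lem:select}(b), with $\chi(x)=x$, for every $b\in\cB$. For an accepted solution $(g,f)$,
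\[
\EE_\mu f_{ij}(M_{ij})\ge\EE_\mu g_{ij}(M_{ij})-\EE_\mu\sup_y(g_{ij}(y)-f_{ij}(y))_+\ge1-\alpha+5\eta-\lambda^2 .
\]
The support of $f_{ij}$ has length at most $K(4b/\eta+3h)\le5Kb/\eta$. Writing $\PP_\tau$ and $\EE_\tau$ for the rounding, we conclude that
\begin{equation}\label{eq:J}
\EE_\mu\PP_\tau\{M_{ij}\in J_{ij}\}\ge1-\alpha+4\eta,\qquad
\EE_\mu\EE_\tau\len(J_{ij})\le(1+4\eta)\widehat b,\qquad
\len(J_{ij})\le\frac{5K\widehat b}\eta .
\end{equation}
These bounds also hold for the default $J_{ij}=[-s,s]$, because $\alpha>8\eta$.

\paragraph{Step 4: the selected $\widehat b$ is small.} Write $\OPT=\OPT_\Gamma(\alpha-\eps)$. We show that, outside a further event of probability $(2T+1)\delta$,
\begin{equation}\label{eq:b}
\widehat b\le(1+\eta)\max\{\OPT,\,2^{1-T}s\}.
\end{equation}
This is clear if $\OPT\ge2s$. Otherwise, let $b$ be the smallest element of $\cB$ that exceeds $\OPT$. It is at most the right side of \eqref{eq:b}, so it suffices to show that $b$ is accepted.

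Given $s$, fix latent vectors with $\EE_\mu\len(\Gamma_{ij})<b$ and $\mu\{M_{ij}\in\Gamma_{ij}\}\ge1-\alpha+8\eta$. Put $w=b/\eta$ and $h=\eta b/c$. By Markov's inequality, $\Gamma^w_{ij}=\Gamma_{ij}$ outside a set of mass $\eta$. Thus $\mu(\cG)\ge1-\alpha+7\eta-\lambda$.

The level $t$ used for $b$ satisfies $w\le h_t$. By Theorem~\ref{thm:list} and Lemma~\ref{lem:cand}, with probability at least $1-(2T+1)\delta$ the cell of $M_{ij}$ is named on all of $\cG$ except for mass $12T\lambda+2\lambda$. Take $g^*$ and $\cE$ from Lemma~\ref{lem:select}(a). Then
\[
\EE_\mu g^*_{ij}(M_{ij})\ge1-\alpha+7\eta-(12T+4)\lambda\ge1-\alpha+6\eta .
\]

We now construct $f^*$. On $\cE$, let $f^*_{ij}=0$. Off $\cE$, for each component of $\Gamma^w_{ij}$, take the union of the cells contained in its closed $2h$-neighborhood. This is an interval of length at most $w+4h\le2w$. Keep it if it contains a named cell, and let $f^*_{ij}$ be the indicator of the union of the kept intervals.

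Then $f^*_{ij}$ has total variation at most $2c$ and satisfies the support condition. Also $\int f^*_{ij}\le\len(\Gamma_{ij})+4ch=\len(\Gamma_{ij})+4\eta b$. So $(g^*,f^*)$ is feasible for \eqref{eq:P2}. Off $\cE$, Lemma~\ref{lem:select}(a) gives $g^*_{ij}\le f^*_{ij}$. The penalty term is therefore at most $\lambda$. The sampling error and the optimization error are each at most $\lambda^2$, so the value found is at least
\[
1-\alpha+6\eta-\lambda-2\lambda^2\ge1-\alpha+5\eta .
\]
Hence $b$ is accepted.

\paragraph{Step 5: from $\mu$ to the missing and calibration entries.} Condition on the multiplicities, on their ordering, and on the random choices in steps 3--5 of the algorithm. This fixes $\widehat b$ and the laws of the $J_{ij}$. Let $\cD$ be the set of entries with positive multiplicity, so that $|\cD|\le4n$.

Entries outside $\cD$ remain independent. Such an entry is missing with probability $(1-p_{ij})\exp(2n\mu_{ij})$, and it is in $\Scal$ with probability $(p_{ij}/2)\exp(2n\mu_{ij})$. For functions $\varphi_{ij}=\varphi_{ij}(\tau_{ij})\in[0,1]$, define
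\[
U(\varphi)=\frac1{n_{\rm mis}}\sum_{(i,j)\in\cS^c}\varphi_{ij},\qquad
V(\varphi)=\frac2{n_{\rm mis}}\sum_{(i,j)\in\Scal}o_{ij}\varphi_{ij}.
\]
Both have conditional mean $\sum_{(i,j)\notin\cD}\mu_{ij}\exp(2n\mu_{ij})\,\EE_\tau\varphi_{ij}$. By \eqref{eq:dens}, this is within $\beta_1=4n/(\eps d_1d_2)$ of $\EE_\mu\EE_\tau\varphi_{ij}$. Both are sums of independent terms in $[0,\beta_2]$, where $\beta_2=2/(n_{\rm mis}\min p_{ij})$.

By \eqref{eq:cond}, $\beta_1$ and $\beta_2$ are at most $(DB/\eps)^{-C_k+O(1)}$. Put $\omega=\eta^2/(5K)$, and take $C_k$ large enough that $\beta_1\le\omega/2$ and $\beta_2\le\omega^2/(20\log(2/\delta))$. Each variance is at most $2\beta_2$. By Bernstein's inequality, each of $U(\varphi)$ and $V(\varphi)$ is within $\omega$ of $\EE_\mu\EE_\tau\varphi_{ij}$, except with probability $\delta$.

Apply this to $V(1)$ and to $V(\varphi)$ with $\varphi_{ij}=\ind\{M_{ij}\in J_{ij}\}$. Note that $2\max o_{ij}/n_{\rm mis}\le\beta_2\le\omega$. By \eqref{eq:J}, the distribution in step 7 of the algorithm has mass at least
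\[
\frac{V(\varphi)}{V(1)+\omega}\ge\frac{1-\alpha+4\eta-\omega}{1+2\omega}\ge1-\alpha
\]
at zero. So $\widehat q=0$, and $\widehat C(i,j)$ is the closure of $J_{ij}$.

If $\widehat b=0$, all lengths are zero. Otherwise apply the same bound to $U(1)$ and to $U(\varphi)$ with $\varphi_{ij}=\eta\len(J_{ij})/(5K\widehat b)$. By \eqref{eq:J},
\[
\Len(\widehat C)=\frac{5K\widehat b}\eta\cdot\frac{U(\varphi)}{U(1)}\le\frac{(1+5\eta)\widehat b}{1-\omega}\le(1+6\eta)\widehat b .
\]
We have $(1+6\eta)(1+\eta)\le1+\eps\le2$, $T=B+2$ and $s\le\|\bM\|_\infty$. So \eqref{eq:b} gives \eqref{eq:short}. The total failure probability is at most $(2T+|\cB|+7)\delta\le2^{-B}$.

\paragraph{Step 6: running time.} The rules are computed by Lemma~\ref{lem:rule}. Every listed cell meets $[-s,s]$, so its endpoints have polynomial bit length at every level. Evaluating a rule and locating the result on the grid is a univariate root isolation problem of polynomial size.

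Programs \eqref{eq:P1} and \eqref{eq:P2} have polynomially many variables, all in $[0,1]$. Their objectives are concave and piecewise linear, and their constraints are piecewise linear or max-norm bounds. Any point whose coordinates are below a suitable inverse polynomial is feasible, so each feasible set contains an explicit ball. The ellipsoid method therefore solves both programs to accuracy $\lambda^2$ in polynomial time \citep{gls88}. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:pfhard}

\paragraph{Random matrices need long intervals.} Suppose that a fraction $\vartheta\ge\alpha+\eps$ of the rows of $\bM$ have i.i.d.\ entries, uniform on $\{0,\gamma,\dots,(q-1)\gamma\}$, and that the other rows are zero. Suppose also that $2^{-d_1^2}\le\eps/4$. Let $E$ be the event
\[
\Len(\widehat C)>\gamma(\eps q/4-1).
\]
An interval of length $x$ covers an unobserved uniform entry with probability at most $(x/\gamma+1)/q$. By symmetry, the zero rows contribute at most $1-\vartheta$ to the expected coverage. So \eqref{eq:valid} gives
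\[
1-\alpha\le(1-\vartheta)+\eps/4+\PP(E)+\PP\{\cS^c=\varnothing\},
\]
and hence $\PP(E)\ge\eps/2$.

In each part, we construct a matrix that is computationally indistinguishable from this one, but for which an efficient method has $\PP(E)\le2^{-B}\le\eps/4$. Drawing $\cS$, running the method and checking $E$ is then a polynomial-time test with advantage at least $\eps/4$, a contradiction. We take $r$ large and $d_1$ a sufficiently large polynomial in $r$.

\paragraph{Part (a).} We treat reductions modulo $q$ as outliers, as in LWE-based lower bounds for robust learning \citep[e.g.,][]{dkmr22}. Let $\gamma=1$ and $\eps=\alpha/(12r^2)$. Choose a polynomially bounded prime $q\ge r^3$ with $\eps q/4-1\ge4r+1$, and put $B=\lceil\log_2q\rceil$. Fill a fraction $\vartheta\in[\alpha+\eps,\alpha+2\eps]$ of the rows with LWE samples, and the others with zeros.

In the LWE rows, $M_{ij}=\langle x_i,a_j\rangle+e_{ij}-z_{ij}q$ for integers $|z_{ij}|\le r^2$. Some value $z$ is taken by at least a fraction $1/(3r^2)$ of the $z_{ij}$. Set $v_j=(a_j,1)$. Set $u_i=(x_i,-zq)$ in the LWE rows and $u_i=0$ in the others. These bands miss at most a fraction
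\[
\vartheta\Big(1-\frac1{3r^2}\Big)\le\alpha+2\eps-4\eps\le\alpha-\eps
\]
of the entries. Hence $\OPT_{\Gamma_r}(\alpha-\eps)\le2r$. An efficient method therefore has $\Len(\widehat C)\le4r+1$ with probability at least $1-2^{-B}$, and in that case $E$ does not occur.

\paragraph{Part (b).} Let $q=2^r$, $\gamma=2^{-2r-1}$, $B=2r+1$, $\eps=\min\{\alpha,1-\alpha\}/2$ and $\vartheta=1$. One-way functions give a pseudorandom function family $(\phi_x)$ whose keys, inputs and outputs lie in $\{0,\dots,q-1\}$ \citep{ggm86,hill99}.

Set $F_r(x/q,j/q)=\gamma\phi_x(j)$ for $0\le x,j<q$, set $F_r=0$ at the remaining grid points of $[0,1]^2$, and interpolate bilinearly. Each partial derivative is at most $\gamma q^2=1/2$ in absolute value, so $F_r$ is $1$-Lipschitz.

Let $M_{ij}=\gamma\phi_{x_i}(j)$ for independent uniform keys $x_i$. By a hybrid argument over the rows, this matrix is computationally indistinguishable from a uniform one. It has $\OPT_{\Gamma_r}(\alpha-\eps)=0$. An efficient method therefore has $\Len(\widehat C)\le2\gamma$ with probability at least $1-2^{-B}$, and in that case $E$ does not occur. \qed

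\end{document}
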